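# Enlarged Controllability of Caputo Sub-Diffusion Processes: How Many Constraints, and at What Energy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent linear constraints $m$ actuators can impose on the final state of a Caputo sub-diffusion of order $\alpha\in(0,1)$, for all initial states in $L^2$. Controls are square integrable, with an absolutely convergent Duhamel integral, and we count the constraints that involve only eigenvalues up to $\Lambda$. For a self-adjoint generator with discrete spectrum, under two-sided power-law conditions on the actuators, the optimal growth of this count is an explicit constant times $\log^2\Lambda$. For the Dirichlet Laplacian in dimension $d\le3$, with actuators at $m$ distinct interior points, the constant is
$$\frac{m}{\pi^2(2-\alpha)}\Big(\min\Big\{1,\frac1{2\alpha}\Big\}+\frac d4\Big).$$
For $\alpha>1/2$ we determine the maximal count under an energy budget, for large $\Lambda$, up to an error $O(\log\Lambda)$ whose constant does not depend on the budget. On an interval, with pointwise or interval actuators, switching off individual eigenmodes gives a strictly smaller constant, which we also compute.

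**Keywords:** Caputo sub-diffusion, enlarged controllability, minimum energy, zone and pointwise actuators, Hardy spaces.

## 1 Introduction

Derivatives of non-integer order have a long history in analysis [1]. They are now a standard model of transport in crowded and porous media, where particles spread more slowly than the heat equation predicts [2].

For control theory, this slowness matters. The heat equation damps high frequencies exponentially, and on an interval one suitable actuator can cancel all of its modes [3]. A Caputo equation damps them only algebraically. Approximate controllability survives [4], but the system cannot be brought to permanent rest [5]. Recently, Chorfi, Et-tahri and Maniar [6] proved that even the terminal condition $y(T)=0$ cannot be achieved for all data by localized controls that are bounded in time. For diagonal Volterra systems with a scalar input and an infinite horizon, Haak, Jacob, Partington and Pott [7] expressed controllability as an interpolation problem, which they solved for certain kernels.

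When zero is out of reach, one may ask for the final state to lie in a closed subspace $G$. This is the enlarged controllability of Lions [8]. Karite, Boutoulout and Torres [9] carried it over to Caputo sub-diffusion with zone and pointwise actuators, and studied the associated minimum energy problem. Their sufficient conditions [9, Theorems 2 and 3] ask that the actuator coefficients do not vanish, and put no restriction on $G$. For initial states ranging over $L^2(\Omega)$, a restriction is needed, as our results show. This raises a question that, to our knowledge, has not been considered: *how many constraints can a reachable target contain, and how does this number depend on the available energy?*

Here we answer it for the number $N_G(\Lambda)$ of constraints that involve only eigenvalues up to $\Lambda$. Under the hypotheses of Section 3, the optimal growth is
$$\frac{m\kappa}{\pi^2(2-\alpha)}\log^2\Lambda,\qquad \kappa=\min\Big\{1,\frac1{2\alpha}\Big\}+\sigma,$$
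where $\sigma$ measures the roughness of the actuators (Theorem 4). If moreover $\alpha>1/2$, then the maximum over all targets of energy at most $E$ is
$$\frac{m\log\Lambda}{\pi^2(2-\alpha)}\Big(\log(E\Lambda^{\kappa})+O(1)\Big)$$
for $\Lambda\ge\Lambda_0(E)$, with $O(1)$ independent of $E$ (Theorem 5). We prove a parallel law, with an additional $\log\Lambda\log\log\Lambda$ term, for targets spanned by eigenfunctions.

Several of the tools are classical. The link between Mittag-Leffler transforms and Hardy classes goes back to Dzhrbashyan [10]. Bounding dimensions with Blaschke products comes from the theory of widths [11], and our Lemma 4 is a variant of constructions of Newman [12] and Ganelius [13]. A related squared logarithm governs the eigenvalues of the Hankel matrices studied by Widom [14]. Cardinal series composed with a change of variable are the basis of sinc methods [15].

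Section 2 collects the preliminaries. Upper bounds are proved in Section 3, and targets matching the bound for $N_G$ are constructed in Section 4. Section 5 treats the energy. Section 6 verifies the hypotheses for zone and pointwise actuators, and Section 7 lists some open questions.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, let $X$ be the real space $L^2(\Omega)$, and fix $T>0$ and $\alpha\in(0,1)$. We study
$${}^CD^\alpha y(t)=-Ay(t)+\sum_{i=1}^m f_i\,u_i(t),\qquad y(0)=y_0\in X. \tag{1}$$
The operator $A$ is self-adjoint, with an orthonormal basis of eigenfunctions $w_n$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. The actuators $f_i$ are functions or Dirac masses. We write
$$y_n=\langle y,w_n\rangle,\qquad x_n=\log\lambda_n,\qquad b_n=(\langle f_i,w_n\rangle)_{i=1}^m\in\mathbb R^m,$$
and always assume that
$$\sum_n\lambda_n^{-2}|b_n|^2<\infty. \tag{2}$$
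For $I\subset\mathbb N$, let $X_I$ be the closed span of $\{w_n:n\in I\}$. Three constants appear throughout:
$$\theta=\pi\Big(1-\frac\alpha2\Big),\qquad \rho=\min\Big\{1,\frac1{2\alpha}\Big\},\qquad \gamma=\frac m{2\pi\theta}=\frac m{\pi^2(2-\alpha)}.$$

**Definition 1** (See, e.g., [6, 9]). The mild solution $y_u$ of (1) has coefficients
$$y_{u,n}(t)=E_{\alpha,1}(-\lambda_nt^\alpha)y_{0,n}+\int_0^t s^{\alpha-1}E_{\alpha,\alpha}(-\lambda_ns^\alpha)\,b_n\cdot u(t-s)\,ds,$$
where $E_{\alpha,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\beta)$.

If $\alpha>1/2$, the control space is $U=L^2(0,T;\mathbb R^m)$. If $\alpha\le1/2$, the integral may diverge at $t=T$ for such controls. We then take for $U$ the Banach space with norm
$$\|u\|_U=\|u\|_{L^2}+\int_0^T(T-t)^{\alpha-1}|u(t)|\,dt.$$
By (2) and Young's inequality, $y_u\in L^2(0,T;X)$. Whenever we write $y_u(T)\in G$, this includes the requirement that the coefficients $y_{u,n}(T)$ be square summable.

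**Lemma 1** (See [1, Chapter 1] and [6, Section 2]).

(a) For each $\vartheta<\theta$, the function $E_{\alpha,\alpha}(-e^z)$ is bounded on $|\operatorname{Im}z|\le\vartheta$.

(b) The function $E_{\alpha,1}(-t)$ is positive for $t\ge0$. As $t\to\infty$, one has $tE_{\alpha,1}(-t)\to1/\Gamma(1-\alpha)$ and $E_{\alpha,\alpha}(-t)=O(t^{-2})$.

(c) There is a probability density $\phi_\alpha$ such that, for $t\ge0$ and $\nu>-1$,
$$E_{\alpha,\alpha}(-t)=\alpha\int_0^\infty s\,\phi_\alpha(s)e^{-ts}ds,\qquad \int_0^\infty s^\nu\phi_\alpha(s)\,ds=\frac{\Gamma(1+\nu)}{\Gamma(1+\alpha\nu)}.$$

Let $\mathcal H_\vartheta$ be the real Hilbert space of holomorphic maps $F:\{|\operatorname{Im}z|<\vartheta\}\to\mathbb C^m$ that are real on $\mathbb R$ and have bounded $L^2$ norms on horizontal lines. Its norm is the $L^2$ norm of the boundary values on $\mathbb R+i\vartheta$. By a *Blaschke product of degree $N$* we mean a function
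$$\beta(z)=\prod_{k=1}^N\tanh\big(a(z-t_k)\big),\qquad a=\frac{\pi}{4\vartheta},\quad t_k\in\mathbb R.$$

**Lemma 2** (See, e.g., [16, 17]).

(a) A function $F:\mathbb R\to\mathbb R^m$ extends to an element of $\mathcal H_\vartheta$ if and only if $e^{\vartheta|\xi|}\widehat F(\xi)\in L^2$, with equivalence of norms. In particular, by Sobolev's inequality,
$$\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}|F|^2\le C\|F\|^2. \tag{3}$$

(b) Multiplication by $\beta$ maps $\mathcal H_\vartheta$ isometrically onto the subspace of functions vanishing at the $t_k$, with multiplicities. This subspace has codimension at most $mN$.

Define the entire function
$$P_u(z)=e^z\int_0^Tt^{\alpha-1}E_{\alpha,\alpha}(-e^zt^\alpha)\,u(T-t)\,dt.$$
Then
$$\lambda_n\,y_{u,n}(T)=\mu_n\,y_{0,n}+b_n\cdot P_u(x_n),\qquad \mu_n=\lambda_nE_{\alpha,1}(-\lambda_nT^\alpha). \tag{4}$$
By Lemma 1(b), the $\mu_n$ lie between two positive constants.

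We call $(r,\vartheta)$ an *upper pair* if either $\alpha>1/2$ and $(r,\vartheta)=(\rho,\theta)$, or $\alpha\le1/2$, $r>1$ and $0<\vartheta<\theta$.

**Lemma 3.**

(a) For every upper pair, the map $u\mapsto F_u=(1+e^z)^{-r}P_u$ is bounded from $U$ to $\mathcal H_\vartheta$.

(b) Let $0<r<1$ and $r\le\rho$. There is a bounded linear map $F\mapsto u$ from $\mathcal H_\theta$ to $U$ such that
$$|P_u(x)-e^{rx}F(x)|\le Ce^{-x}\|F\|,\qquad x\in\mathbb R.$$

*Proof.* Put $h(x)=\alpha^{-1}e^xE_{\alpha,\alpha}(-e^x)$. Lemma 1 gives $0<h(x)\le Ce^{-|x|}$ and
$$\int_{\mathbb R}h(x)e^{\zeta x}dx=\frac{\Gamma(1+\zeta)\Gamma(1-\zeta)}{\Gamma(1-\alpha\zeta)},\qquad|\operatorname{Re}\zeta|<1,$$
first for real $\zeta$ and then by analytic continuation. For $0<r<1$, let $h_r(x)=e^{-rx}h(x)$. The right-hand side has no zeros in this strip, so Stirling's formula yields
$$|\widehat{h_r}(\xi)|\asymp(1+|\xi|)^{\frac12-\alpha r}e^{-\theta|\xi|},\qquad\xi\in\mathbb R. \tag{5}$$
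Substitute $t=e^{-s/\alpha}$, and set $s_T=-\alpha\log T$ and $u(T-t)=e^{rs}W(s)$. We obtain
$$P_u(x)=e^{rx}\int_{s_T}^\infty h_r(x-s)W(s)\,ds, \tag{6}$$
$$\|u\|_{L^2}^2=\frac1\alpha\int_{s_T}^\infty e^{(2r-1/\alpha)s}|W|^2ds,\qquad \int_0^Tt^{\alpha-1}|u(T-t)|\,dt=\frac1\alpha\int_{s_T}^\infty e^{(r-1)s}|W|\,ds. \tag{7}$$

(a) If $\alpha>1/2$, take $r=1/(2\alpha)$. Then (5)–(7) and Lemma 2(a) show that $e^{-rz}P_u\in\mathcal H_\theta$, with norm at most $C\|u\|_U$. The multiplier $e^{rz}(1+e^z)^{-r}$ is bounded on the strip because $\theta<\pi$. If $\alpha\le1/2$, Lemma 1(a) gives $|F_u(x+iy)|\le Ce^x(1+e^x)^{-r}\|u\|_U$ for $|y|\le\vartheta$, which suffices since $r>1$.

(b) Define $\widehat W=\widehat F/\widehat{h_r}$. Since $\alpha r\le1/2$, (5) gives $\|W\|_{L^2}\le C\|F\|$. By (7), the restriction of $W$ to $(s_T,\infty)$ defines a control with $\|u\|_U\le C\|F\|$. Finally, $F=h_r*W$, so (6) gives
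$$|e^{rx}F(x)-P_u(x)|\le\int_{-\infty}^{s_T}h(x-s)e^{rs}|W(s)|\,ds\le Ce^{-x}\int_{-\infty}^{s_T}e^{(1+r)s}|W(s)|\,ds\le Ce^{-x}\|F\|.\qquad\square$$

## 3 Enlarged Controllability

**Definition 2** (See [8, 9]). Let $G\subset X$ be a closed subspace. System (1) is *$G$-controllable* if for each $y_0\in X$ some $u\in U$ gives $y_u(T)\in G$. We then call $G$ a *reachable target*.

The triples $(y_0,u,y)\in X\times U\times G$ with $y=y_u(T)$ form a closed subspace. By the open mapping theorem, every reachable target therefore has a finite cost
$$K(G)=\sup_{\|y_0\|\le1}\ \inf\{\|u\|_U:\ y_u(T)\in G\}.$$

**Definition 3.** The number of constraints of $G$ up to $\Lambda$ is
$$N_G(\Lambda)=\dim\big(G^\perp\cap\operatorname{span}\{w_n:\lambda_n\le\Lambda\}\big).$$
The target is *modal* if $G^\perp=X_J$ for some $J\subset\mathbb N$.

*Remark.* The number $N_G(\Lambda)$ is the codimension of the projection of $G$ in the span of the modes up to $\Lambda$. For a modal target, it counts the modes up to $\Lambda$ that are switched off.

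Fix $\sigma\in(-\rho,1)$, and put $\kappa=\rho+\sigma$ and $\kappa_r=r+\sigma$. We treat two cases together, distinguished by a parameter $\tau$.

**Case A ($\tau=0$): all targets are allowed.** The hypotheses are:

- **(A1)** $\sum_{x\le x_n<x+1}|b_n|^2\le Ce^{2\sigma x}$ for all $x$.
- **(A2)** There are $c,C>0$ such that, for each $\varepsilon>0$, all $x\ge x(\varepsilon)$ and all unit vectors $v\in\mathbb R^m$,
$$c\,\frac\varepsilon xe^{2\sigma x}\le\sum_{x\le x_n<x+\varepsilon/x}(b_n\cdot v)^2\le C\,\frac\varepsilon xe^{2\sigma x}.$$

**Case B ($\tau=1$): only modal targets are allowed.** The hypotheses are:

- **(B1)** $|b_n|\le C\lambda_n^\sigma$ for all $n$.
- **(B2)** $\sum\lambda_n^{-2}<\infty$, and there is $c>0$ such that, for each $\varepsilon>0$ and all $x\ge x(\varepsilon)$, the interval $[x,x+\varepsilon/x)$ contains $x_{n_1},\dots,x_{n_m}$ with $|\det(b_{n_1},\dots,b_{n_m})|\ge ce^{m\sigma x}$.

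Covering $[x,x+1)$ by $O(x)$ short intervals shows that (A2) implies (A1). The same system will usually have different exponents $\sigma$ in the two cases.

The upper bounds rest on two lemmas.

**Lemma 4.** Let $p:[x',x'']\to[0,\infty)$ be Lipschitz with constant $M$. There is a Blaschke product $\beta$ with $|\beta|\le e^{-p}$ on $[x',x'']$ and
$$\deg\beta\le\frac1{\pi\vartheta}\int_{x'}^{x''}p(x)\,dx+C\big(1+x''-x'+\max p\big),$$
where $C$ depends only on $\vartheta$ and $M$.

*Proof.* Let
$$g(t)=-\log\tanh(a|t|)=2\sum_{j\text{ odd}}\frac{e^{-2aj|t|}}j .$$
The series shows that $g$ is convex and decreasing on $(0,\infty)$, and that
$$\int_{\mathbb R}g=\frac{\pi^2}{4a}=\pi\vartheta,\qquad\int_t^\infty g\le\frac{g(t)}{2a}\quad(t>0). \tag{8}$$
Let $D=(p+R)/(\pi\vartheta)$, with $R\ge\pi\vartheta$ to be chosen. Define $t_0=x'$ and $t_{k+1}=t_k+1/D(t_k)$, stopping at the first $t_\nu\ge x''$. Put $D_*=D(t_k)$ on the cell $[t_k,t_{k+1})$. Cells have length at most one, so $|D_*-D|\le M/(\pi\vartheta)$ on $[x',x'')$. Also $\nu\le1+\int_{x'}^{x''}D_*$.

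Fix $x\in(x',x'')$ that is not a node. On a cell not containing $x$, convexity bounds the mean of $g(x-\cdot)$ by the average of its two endpoint values.

Let $l$ be the length of the cell containing $x$. Since $\tanh(at)/t$ decreases, $g(t)\le g(l)+\log(l/|t|)$ for $0<|t|\le l$. The mean over this cell is therefore at most $g(l)+2$, while both endpoint values are at least $g(l)$.

Summing over the cells, and using $D_*(y)\ge D(x)-C(1+|x-y|)$ together with (8), we get
$$\sum_{k=0}^\nu g(x-t_k)\ge\int_{x'}^{x''}g(x-y)D_*(y)\,dy-2\ge D(x)\Big(\pi\vartheta-\frac{g(x-x')+g(x-x'')}{2a}\Big)-C_1,$$
where $C_1$ depends only on $\vartheta$ and $M$.

Let $\beta$ have the zeros $t_0,\dots,t_\nu$, and additional zeros of multiplicity $\lceil\max D/(2a)\rceil$ at $x'$ and at $x''$. Then $-\log|\beta(x)|\ge p(x)+R-C_1$. The choice $R=\max\{C_1,\pi\vartheta\}$ proves the lemma. $\square$

**Lemma 5.** Fix an upper pair. There is $\eta>0$ with the following property. Let $G$ be reachable with $K(G)\le K$, where $K>0$. Given $I\subset\mathbb N$ and weights $\omega_n>0$, put
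$$\Sigma(\beta)=\sup_{j\in\mathbb Z}\ \sum_{n\in I,\ j\le x_n<j+1}\omega_n^{-2}\lambda_n^{2r}|b_n|^2\beta(x_n)^2,$$
and assume that $\Sigma(1)<\infty$. Let $Z\subset X_I\cap A^{-1}G^\perp$ be a subspace on which $\sum\omega_n^2\psi_n^2\le2\|\psi\|^2$. If $K^2\Sigma(\beta)\le\eta$, then $\dim Z\le m\deg\beta$.

*Proof.* For $\psi\in Z$ and $F\in\mathcal H_\vartheta$, set
$$\ell_\psi(F)=\sum_{n\in I}\psi_n(1+\lambda_n)^r\,b_n\cdot F(x_n).$$
By the Cauchy–Schwarz inequality and (3),
$$|\ell_\psi(\beta F)|\le C\,\Sigma(\beta)^{1/2}\|\psi\|\,\|F\|. \tag{9}$$
Taking $\beta=1$ shows that $\ell_\psi$ is bounded.

Choose $y_{0,n}=\psi_n/\mu_n$, and steer $y_0$ into $G$ with $\|u\|_U\le2K\|y_0\|$. By (4),
$$0=\langle y_u(T),A\psi\rangle=\|\psi\|^2+\ell_\psi(F_u).$$
Lemma 3(a) now gives $\|\psi\|\le CK\|\ell_\psi\|$.

Suppose that $\dim Z>m\deg\beta$. By Lemma 2(b), there is a nonzero $\psi\in Z$ for which $\ell_\psi$ vanishes on the orthogonal complement of $\beta\mathcal H_\vartheta$. For this $\psi$, (9) yields $\|\psi\|\le CK\Sigma(\beta)^{1/2}\|\psi\|$. This is impossible if $\eta$ is small enough. $\square$

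**Theorem 1.** Assume (A1) in Case A, or (B1) in Case B, and fix an upper pair $(r,\vartheta)$. There is $C$ such that, for every $K>0$, all allowed reachable targets with $K(G)\le K$ satisfy
$$N_G(e^L)\le\frac{mL}{2\pi\vartheta}\big(\kappa_rL+\tau\log L+2\log K+C\big),\qquad L\ge L_0(K).$$

*Proof.* Let $J=\mathbb N$ in Case A, and let $G^\perp=X_J$ in Case B. Put $J_j=\{n\in J:j\le x_n<j+1\}$. We first show that
$$\sum_{n\in J_j}\lambda_n^{2r}|b_n|^2\le C_1\,j^\tau e^{2\kappa_rj},\qquad j\ge j_0(K), \tag{10}$$
with $C_1$ independent of $K$ and $G$. In Case A this follows from (A1).

In Case B, suppose that $\nu=\#J_j\ge1$. Apply Lemma 5 with $I=J_j$, $Z=X_I$, $\omega_n=1$ and
$$\beta(z)=\tanh^N\big(a(z-j)\big),\qquad N=\lceil\nu/m\rceil-1.$$
Since $\dim Z>mN$, we must have
$$\eta<CK^2e^{2\kappa_rj}\,\nu(\tanh a)^{2N}\le CK^2e^{2\kappa_rj-c\nu}.$$
Hence $\nu\le Cj$ for $j\ge j_0(K)$, and (10) follows from (B1).

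Now put
$$p(x)=\kappa_rx+\frac\tau2\log x+\log K+\frac12\log\frac{C_1}\eta ,$$
and increase the integer $j_0\ge1$ so that $p(j_0)\ge0$. On $[j_0,L]$ the function $p$ is increasing, with Lipschitz constant at most $\kappa_r+1$. Let $\beta$ be given by Lemma 4.

For $I=\{n\in J:j_0\le x_n\le L\}$ and $\omega_n=1$, estimate (10) gives $K^2\Sigma(\beta)\le\eta$. Lemma 5, applied to $Z=A^{-1}(G^\perp\cap X_I)$, yields
$$N_G(e^L)\le\#\{n:x_n<j_0\}+\frac m{\pi\vartheta}\int_{j_0}^Lp(x)\,dx+C\big(1+L+p(L)\big).$$
We integrate $p$, and absorb the terms that depend only on $K$ by taking $L\ge L_0(K)$. $\square$

A constraint may involve infinitely many modes, in which case $N_G$ does not count it. The squared logarithm persists when the frequency of a constraint is measured in the mean. For $q\ge1$, let $N_{G,q}(\Lambda)$ be the largest dimension of a subspace of $G^\perp\cap D(A^{q-1})$ on which
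$$\|A^{q-1}\varphi\|\le\Lambda^q\|A^{-1}\varphi\|.$$
Clearly $N_G\le N_{G,q}$. Moreover, $N_{G,1}(\Lambda)\to\operatorname{codim}G$ for every $G$.

**Theorem 2.** Assume (A1), and let $q\ge1$ and $q>\kappa$. Every reachable target satisfies
$$\limsup_{\Lambda\to\infty}\frac{N_{G,q}(\Lambda)}{\log^2\Lambda}\le\gamma\kappa\,\frac q{q-\kappa}.$$

*Proof.* Fix $K>K(G)$ and an upper pair with $\kappa_r<q$, and let $L=\log\Lambda$. Take $I=\mathbb N$ and $\omega_n=\max\{1,(\lambda_n/\Lambda)^q\}$. Then $\Sigma(1)<\infty$. The image under $A^{-1}$ of any subspace in the definition of $N_{G,q}$ is an admissible $Z$ in Lemma 5.

Apply Lemma 4, on the support of $p$, to
$$p(x)=\big(\kappa_rx-q(x-L)_++R\big)_+ .$$
Then $|\beta|\le e^{-p}$ on all of $\mathbb R$, so $\omega_n^{-1}|\beta(x_n)|\le e^{-R}\lambda_n^{-\kappa_r}$. By (A1), $\Sigma(\beta)\le Ce^{-2R}$. We can thus fix $R$, independently of $L$, so that $K^2\Sigma(\beta)\le\eta$. Since
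$$\int_{\mathbb R}p=\frac{\kappa_r\,q}{2(q-\kappa_r)}L^2+O(L),$$
Lemmas 4 and 5 give the result for $\alpha>1/2$. For $\alpha\le1/2$, let $r\downarrow1$ and $\vartheta\uparrow\theta$. $\square$

## 4 An Interpolation Approach

We now construct targets that match Theorem 1. The constraints are placed near the points where an essentially quadratic phase takes integer values. The control comes from a cardinal series composed with that phase.

Throughout this section, $0<r<1$, $r\le\rho$ and $\kappa_r>0$. Note that $\kappa_r<2$.

### 4.1 The interpolating functions

For $R\in\mathbb R$, define
$$\Phi(z)=\frac1{2\pi\theta}\Big(\kappa_rz^2+\frac\tau2\,z\log(z^2+16)+Rz\Big),\qquad \Theta(z)=\frac{e^{-\sigma z}(z^2+16)^{(1-\tau)/4}}{(1+e^{-z})^4}.$$
Both functions are holomorphic near the closed strip $|\operatorname{Im}z|\le\theta$ and real on $\mathbb R$. On this strip, $\Phi''$ is bounded independently of $R$, and
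$$|\Theta(x+iy)|^2\asymp x^{1-\tau}e^{-2\sigma x},\qquad x\ge1. \tag{11}$$
For a square summable sequence $\mathbf c=(\mathbf c_k)_{k\ge k_0}$ in $\mathbb R^m$, put
$$S_{\mathbf c}(w)=\sum_{k\ge k_0}\mathbf c_k\,\frac{\sin\pi(w-k)}{\pi(w-k)},\qquad F^{\mathbf c}(z)=e^{-rz}\,\Theta(z)\,S_{\mathbf c}(\Phi(z)).$$
The Fourier transform of $S_{\mathbf c}$ is supported in $[-\pi,\pi]$, and
$$S_{\mathbf c}(k)=\mathbf c_k,\qquad\sup_{\mathbb R}|S_{\mathbf c}|\le\|S_{\mathbf c}\|_{L^2}=\|\mathbf c\|,\qquad\|S_{\mathbf c}'\|_{L^2}\le\pi\|\mathbf c\|. \tag{12}$$

**Lemma 6.** There is $C$, independent of $R$, such that $\|F^{\mathbf c}\|^2_{\mathcal H_\theta}\le Ce^R\|\mathbf c\|^2$ whenever $k_0$ is large enough, depending on $R$.

*Proof.* By symmetry, it suffices to consider $z=x+iy$ with $0\le y\le\theta$. For $x\ge1$ we have $2\pi\theta\,\Phi'(x)=2\kappa_rx+\tau\log x+R+O(1)$. Since $\Phi''$ is bounded, there is $x_*=x_*(R)\ge1$ such that, for $x\ge x_*$,
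$$\operatorname{Re}\Phi'(z)\ge\frac{\kappa_rx}{2\pi\theta},\qquad0\le2\pi\operatorname{Im}\Phi(z)\le2\kappa_rx+\tau\log x+R+C.$$
Together with (11), this gives
$$|F^{\mathbf c}(z)|^2\le Ce^R\,\big|e^{i\pi\Phi(z)}S_{\mathbf c}(\Phi(z))\big|^2\operatorname{Re}\Phi'(z),\qquad x\ge x_*.$$
The function $e^{i\pi w}S_{\mathbf c}(w)$ belongs to $H^2$ of the upper half-plane and has norm $\|\mathbf c\|$. By the Hardy–Littlewood maximal theorem [17, Chapter II], its supremum $S^*(t)$ over the vertical ray above $t$ satisfies $\|S^*\|_{L^2}\le C\|\mathbf c\|$. The substitution $t=\operatorname{Re}\Phi(x+iy)$ therefore yields, uniformly in $y$,
$$\int_{x_*}^\infty|F^{\mathbf c}(x+iy)|^2dx\le Ce^R\int_{\mathbb R}S^*(t)^2dt\le Ce^R\|\mathbf c\|^2.$$

For $x\le x_*$ we use $|S_{\mathbf c}(w)|\le s_{k_0}(w)\|\mathbf c\|$, where
$$s_{k_0}(w)^2=\sum_{k\ge k_0}\Big|\frac{\sin\pi(w-k)}{\pi(w-k)}\Big|^2\le e^{2\pi|\operatorname{Im}w|}$$
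by Parseval's identity. In this range, $\pi|\operatorname{Im}\Phi(z)|\le\kappa_r|x|+\frac12\log(1+|x|)+C_R$. Hence
$$|e^{-rz}\Theta(z)|\,s_{k_0}(\Phi(z))\le C_R(1+|x|)\,e^{(4-2\kappa_r)x}.$$
The right-hand side is square integrable on $(-\infty,x_*]$, so $F^{\mathbf c}\in\mathcal H_\theta$. Also $s_{k_0}\to0$ pointwise as $k_0\to\infty$. By dominated convergence, the part $x\le x_*$ of the boundary integral is at most $e^R\|\mathbf c\|^2$ for large $k_0$. $\square$

### 4.2 Construction of the targets

**Theorem 3.** Assume (A1) and (A2) in Case A, or (B1) and (B2) in Case B. Let $0<r<1$, $r\le\rho$ and $\kappa_r>0$. There is $C$ such that, for every $K>0$, some allowed reachable target with $K(G)\le K$ satisfies
$$N_G(e^L)\ge\gamma L\big(\kappa_rL+\tau\log L+2\log K-C\big)$$
for all sufficiently large $L$.

*Proof.* The constants $c,C,C_2$ below do not depend on $R$ or $\varepsilon$. The index $k_0$ may depend on both, and will be increased several times.

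*The target.* For $k\ge k_0$, let $z_k\ge x_*$ solve $\Phi(z_k)=k$. There is $C_2\ge1$ such that $\Phi'\le C_2z_k$ on $[z_k,z_k+1]$ for all large $k$. Let $0<\varepsilon<1/C_2$.

In Case A, let $I_k$ consist of all $n$ with $z_k\le x_n<z_k+\varepsilon/z_k$. In Case B, let it consist of the $m$ indices that (B2) provides in this interval. Then
$$k\le\Phi(x_n)\le k+C_2\varepsilon<k+1,\qquad n\in I_k, \tag{13}$$
so the sets $I_k$ are disjoint. Put $v_n=\Theta(x_n)b_n$ for all $n$, and $Q_k=\sum_{n\in I_k}v_nv_n^{\mathsf T}$. We have
$$c\,\varepsilon^{1-\tau}\,\mathrm{Id}\le Q_k\le C\,\varepsilon^{1-\tau}\,\mathrm{Id},\qquad k\ge k_0. \tag{14}$$
In Case A this follows from (11) and (A2). In Case B it holds because the $m$ vectors $v_n$ are bounded and their determinant is bounded away from zero. Define
$$G=\Big\{y\in X:\ \sum_{n\in I_k}\lambda_ny_nv_n=0\ \text{ for all }k\ge k_0\Big\}.$$
In Case B these equations say that $y_n=0$ for $n\in\bigcup I_k$, so $G$ is modal.

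*The control equation.* For a scalar sequence $g$, let
$$(\mathcal Lg)_k=Q_k^{-1}\sum_{n\in I_k}g_nv_n.$$
The operator $\mathcal L\mathcal L^*$ is block diagonal with blocks $Q_k^{-1}$. Hence $\|\mathcal L\|^2\le C\varepsilon^{\tau-1}$ on $\ell^2(\bigcup I_k)$.

Let $u_{\mathbf c}$ be the control that Lemma 3(b) associates with $F^{\mathbf c}$. By Lemma 6, for every $n$,
$$b_n\cdot P_{u_{\mathbf c}}(x_n)=v_n\cdot S_{\mathbf c}(\Phi(x_n))+e_n,\qquad|e_n|\le Ce^{R/2}\lambda_n^{-1}|b_n|\,\|\mathbf c\|. \tag{15}$$
For $n\in I_k$, write $v_n\cdot S_{\mathbf c}(\Phi(x_n))=v_n\cdot\mathbf c_k+e_n'$. From (12)–(14),
$$\sum_k\sum_{n\in I_k}|e_n'|^2\le\sum_k(\operatorname{tr}Q_k)\,C_2\varepsilon\int_k^{k+1}|S_{\mathbf c}'|^2\le C\varepsilon^{2-\tau}\|\mathbf c\|^2.$$
Thus $\|\mathcal Le'\|\le C\sqrt\varepsilon\,\|\mathbf c\|$. Fix $\varepsilon$, independently of $R$, so that this is at most $\|\mathbf c\|/4$. By (2) and (15), we can then increase $k_0$ so that $\|\mathcal Le\|\le\|\mathbf c\|/4$.

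It follows that the linear operator
$$M\mathbf c=\mathcal L\big((b_n\cdot P_{u_{\mathbf c}}(x_n))_n\big)=\mathbf c+\mathcal Le'+\mathcal Le$$
is invertible, with $\|M^{-1}\|\le2$. Given $y_0\in X$, take
$$\mathbf c=-M^{-1}\mathcal L\big((\mu_ny_{0,n})_n\big).$$
By (4), the coefficients of $y_{u_{\mathbf c}}(T)$ satisfy all the equations that define $G$.

*Square summability.* In Case A, (11) and (A1) give $\sum_{j\le x_n<j+1}|v_n|^2\le Cj$ for $j\ge1$. In Case B, the $v_n$ are bounded and $\sum\lambda_n^{-2}<\infty$. In both cases $\sum\lambda_n^{-2}|v_n|^2<\infty$. Now (2), (4), (12) and (15) show that $y_{u_{\mathbf c}}(T)\in X$. Hence $y_{u_{\mathbf c}}(T)\in G$.

*Cost and count.* Lemmas 3(b) and 6 give $\|u_{\mathbf c}\|_U\le C_3e^{R/2}\|y_0\|$, with $C_3$ independent of $R$. Choose $R=2\log(K/C_3)$, so that $K(G)\le K$. By (13) and (14), each $k$ with $k_0\le k\le\Phi(L)-1$ contributes $m$ independent constraints up to $e^L$. Therefore
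$$N_G(e^L)\ge m\big(\Phi(L)-k_0-1\big)\ge\gamma L\big(\kappa_rL+\tau\log L+R\big)-m(k_0+1),$$
which gives the claim for large $L$. $\square$

**Theorem 4.** Let $0<\alpha<1$ and $T>0$. Assume (A1) and (A2) in Case A, or (B1) and (B2) in Case B. Then
$$\sup_G\ \limsup_{\Lambda\to\infty}\frac{N_G(\Lambda)}{\log^2\Lambda}=\sup_G\ \liminf_{\Lambda\to\infty}\frac{N_G(\Lambda)}{\log^2\Lambda}=\frac m{\pi^2(2-\alpha)}\Big(\min\Big\{1,\frac1{2\alpha}\Big\}+\sigma\Big),$$
where $G$ ranges over the allowed reachable targets. For $\alpha>1/2$, the suprema are attained.

*Proof.* If $\alpha>1/2$, apply Theorems 1 and 3 with $r=\rho$. If $\alpha\le1/2$, let $r\downarrow1$ and $\vartheta\uparrow\theta$ in Theorem 1, and $r\uparrow1$ in Theorem 3. $\square$

## 5 Fractional Optimal Control

Let $\alpha>1/2$. The minimum energy problem of [9] consists in minimizing $\mathcal J(u)=\frac12\int_0^T|u|^2dt$ subject to $y_u(T)\in G$. We define the energy of a reachable target as the worst value of this problem over the unit ball:
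$$\mathcal E(G)=\sup_{\|y_0\|\le1}\ \inf\{\mathcal J(u):\ y_u(T)\in G\}=\tfrac12K(G)^2.$$
Let $N(\Lambda,E)$ be the maximum of $N_G(\Lambda)$ over the allowed reachable targets with $\mathcal E(G)\le E$.

**Theorem 5.** Let $1/2<\alpha<1$, and assume the hypotheses of Theorem 4. There is $C$, independent of $E$, such that for every $E>0$ and all $\Lambda\ge\Lambda_0(E)$,
$$\Big|N(\Lambda,E)-\gamma\log\Lambda\,\big(\kappa\log\Lambda+\tau\log\log\Lambda+\log E\big)\Big|\le C\log\Lambda.$$
For each $E$, a single target realizes the lower bound for all large $\Lambda$.

*Proof.* Take $(r,\vartheta)=(\rho,\theta)$ and $K=\sqrt{2E}$ in Theorems 1 and 3. Their constants do not depend on $K$, and the threshold $L_0(K)$ in Theorem 1 does not depend on $G$. $\square$

Thus the terms of order larger than $\log\Lambda$ can be attained with arbitrarily small energy, and no finite energy improves them. The coefficient of $\log\Lambda$ has an exponential price.

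**Corollary.** Under the same hypotheses, let $\mathcal E_*(t)$ be the infimum of $\mathcal E(G)$ over the allowed reachable targets with
$$\limsup_{L\to\infty}\Big(\frac{N_G(e^L)}{\gamma L}-\kappa L-\tau\log L\Big)\ge t.$$
Then $C^{-1}e^t\le\mathcal E_*(t)\le Ce^t$ for all $t\in\mathbb R$, with $C$ independent of $t$.

*Proof.* By Theorem 5, there is $C'$ such that the upper limit is at most $\log E+C'$ whenever $\mathcal E(G)\le E$, and at least $\log E-C'$ for some such $G$. $\square$

## 6 Examples

Let $A=-\Delta$ with Dirichlet conditions. We verify the hypotheses with two standard facts. The first is the usual wave equation argument for local spectral asymptotics; compare [18].

**Lemma 7.** Let $f$ be a finite real measure with compact support in $\Omega$. Suppose that, for some $q\in\mathbb R$,
$$a_f(t):=(2\pi)^{-d}|t|^{d-1}\int_{\mathbb S^{d-1}}|\widehat f(t\omega)|^2d\omega\le C(1+|t|)^q.$$
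Then, for $1\le t<t'\le2t$,
$$\sum_{t\le\sqrt{\lambda_n}<t'}\langle f,w_n\rangle^2=\int_t^{t'}a_f(s)\,ds+O(t^q).$$

*Proof.* Consider the tempered measures
$$\nu=\sum_n\langle f,w_n\rangle^2\big(\delta_{\sqrt{\lambda_n}}+\delta_{-\sqrt{\lambda_n}}\big),\qquad\nu_0=a_f(t)\,dt.$$
Their Fourier transforms are $2\langle\cos(s\sqrt{-\Delta})f,f\rangle$, computed in $\Omega$ and in $\mathbb R^d$, respectively. They agree near $s=0$ by finite speed of propagation, as one sees by mollifying $f$ and passing to the limit.

Hence $\chi*\nu=\chi*\nu_0$ for an even Schwartz function $\chi\ge0$ of integral one, positive on $[-1,1]$, whose Fourier transform has sufficiently small support. It follows that both measures give mass $O((1+|s|)^q)$ to $[s,s+1]$.

For $I=[t,t')$ we have
$$(\nu-\nu_0)(I)=\int(\mathbf 1_I-\mathbf 1_I*\chi)\,d(\nu-\nu_0).$$
The integrand decays faster than any power of the distance to $\{t,t'\}$, uniformly in $I$. The integral is therefore $O(t^q)$. $\square$

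We use this lemma with $f=\sum v_if_i$. By polarization, the remainder is uniform for $|v|=1$. The window in (A2) corresponds to
$$t=e^{x/2},\qquad t'-t\sim\frac{\varepsilon t}{2x}\to\infty. \tag{16}$$

**Lemma 8.** Let $p_1,\dots,p_l\in[0,1]$ be distinct. There is $c>0$ such that, for all $n_0$ and all real $a_1,\dots,a_l$,
$$\sum_{n=n_0}^{n_0+2l-1}\Big(\sum_ja_j\cos n\pi p_j\Big)^2\ge c\sum_ja_j^2.$$
The same holds with sines if all $p_j\in(0,1)$.

*Proof.* The inner sum is a combination of the $n$-th powers of at most $2l$ distinct numbers $e^{\pm i\pi p_j}$, with a coefficient vector of norm comparable to that of $(a_j)$. Changing $n_0$ multiplies the coefficients by unimodular numbers. The claim follows from the injectivity of a fixed Vandermonde matrix. $\square$

### 6.1 Example 1: zone actuators

Let $d\ge2$, and let the $f_i$ be the indicator functions of closed balls in $\Omega$, with distinct centres $p_i$ and radii $R_i$. Then
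$$\widehat{f_i}(\xi)=e^{-ip_i\cdot\xi}\,(2\pi R_i/|\xi|)^{d/2}J_{d/2}(R_i|\xi|).$$
The spherical mean of $e^{it\omega\cdot(p_i-p_j)}$ tends to zero for $i\ne j$. The asymptotics of the Bessel function thus give, for $|v|=1$,
$$a_f(t)=t^{-2}\Big(\sum_ic_iv_i^2\cos^2\big(R_it-\tfrac{(d+1)\pi}4\big)+o(1)\Big),\qquad c_i>0.$$
By Lemma 7 and (16), condition (A2) holds with $\sigma=-1/4$. Conditions (A1) and (2) follow.

Now let $\Omega=(0,1)$, so that $\lambda_n=n^2\pi^2$, and let the $f_i$ be linearly independent indicator functions of intervals. Then
$$b_n\cdot v=\frac{\sqrt2}{n\pi}\sum_{j=1}^la_j\cos n\pi p_j,$$
where the $p_j$ are the distinct endpoints and the $a_j$ are the jumps there of $\sum v_if_i$, extended by zero. Linear independence gives $\sum a_j^2\asymp|v|^2$.

The vectors $nb_n$ are bounded. By Lemma 8, $\sum(nb_n)(nb_n)^{\mathsf T}\ge c\,\mathrm{Id}$ on each block of $2l$ consecutive indices. By the Cauchy–Binet formula, each block contains $m$ of these vectors whose determinant is bounded away from zero.

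The window $[x,x+\varepsilon/x)$ contains asymptotically $\varepsilon e^{x/2}/(2\pi x)$ consecutive indices, all of size comparable to $e^{x/2}$. Hence the hypotheses of Case A hold with $\sigma=-1/4$, and those of Case B hold with $\sigma=-1/2$.

### 6.2 Example 2: pointwise actuators

Let $f_i=\delta_{p_i}$, with distinct points $p_i\in\Omega$. For $d=2,3$ and $|v|=1$, we have $a_f(t)=t^{d-1}(c_d+o(1))$ with $c_d>0$. Lemma 7 and (16) give (A2) with $\sigma=d/4$, and hence (A1) and (2).

For $\Omega=(0,1)$ we have $b_n=\sqrt2(\sin n\pi p_i)_i$. The block argument of Example 1, with sines and with $b_n$ in place of $nb_n$, gives Case A with $\sigma=1/4$ and Case B with $\sigma=0$.

Theorem 4 therefore applies in both examples for every $\alpha\in(0,1)$, and Theorem 5 applies for $\alpha>1/2$. The optimal coefficients of $\log^2\Lambda$ are as follows.

| Actuators | All targets | Modal targets ($d=1$) |
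|---|---|---|
| Balls or intervals, as in Example 1 | $\gamma(\rho-\frac14)$ | $\gamma(\rho-\frac12)$ |
| Distinct points, $d\le3$ | $\gamma(\rho+\frac d4)$ | $\gamma\rho$ |

They do not depend on $T$, on the shape of $\Omega$, or on the positions of the actuators. On the interval, constraints that combine neighbouring modes gain $\gamma/4$ over modal ones.

For instance, with $m$ points in $(0,1)$ and $\alpha>1/2$, the largest number of modes up to $\Lambda$ that can be switched off with energy $E$ is
$$\frac{m\log\Lambda}{\pi^2(2-\alpha)}\Big(\log\big(E\,\Lambda^{1/(2\alpha)}\log\Lambda\big)+O(1)\Big),\qquad\Lambda\ge\Lambda_0(E),$$
out of about $\sqrt\Lambda/\pi$ modes. This holds even at irrational positions, where no $b_n$ vanishes.

For the equations in the two examples of [9], where $\alpha=0.4$ and $m=1$, the coefficients over all targets are $15/(32\pi^2)$ for the zone actuator and $25/(32\pi^2)$ for the pointwise one.

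## 7 Conclusion

Under power-law hypotheses that cover the standard zone and pointwise actuators above, we determined how many constraints on the modes up to $\Lambda$ a reachable target can contain. The optimal growth is $\gamma\kappa\log^2\Lambda$ for every $\alpha\in(0,1)$. For $\alpha>1/2$, we also found the maximal count up to $O(\log\Lambda)$ and its dependence on the minimum energy.

Three questions remain open. For $\alpha\le1/2$ we obtained only the leading term. We have not shown that the constant in Theorem 2 is optimal for finite $q$. Finally, we verified the hypotheses for modal targets only on an interval. In higher dimensions they involve the sizes of individual eigenfunctions at the actuators, so the answer may depend on the geometry of the domain.
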